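# Convex Clustering and Sphere Packing: The Sharp Separation Constant for Clusters of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far apart clusters must be for sum-of-norms clustering (SON) to recover them. Zhu, Xu, Leng and Yan gave a sufficient distance for two cubes. We treat $K$ clusters of any shapes and sizes in $\mathbb R^p$, with a threshold that is always within a factor 6 of the worst case. It is asymptotically exact, leading constant included, in fixed dimension when no bounded number of clusters dominates, and also when $p\gg\log K$. For equal sizes and $p\ge2$, the critical separation, in units of the cluster spread, is
$$\frac{2\,\delta_p^{1/p}}{\kappa_p}\,K^{1-1/p}\,\bigl(1+O(K^{-1/p})\bigr),$$
with an absolute implied constant. Here $\delta_p$ is the optimal sphere packing density and $\kappa_p$ is the fusion threshold of the uniform law on the unit ball. The main tool is a rearrangement inequality: up to a bounded error, the arrangement that merges first is a densest packing of a ball with the largest clusters innermost.

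## 1 Introduction

Clustering methods such as $K$-means rest on nonconvex objectives, so their output depends on initialization. A strictly convex formulation has a single solution. One can therefore ask exactly which data sets it clusters correctly.

### 1.1 Sum-of-Norms Clustering

For a data matrix $\mathbf A\in\mathbb R^{n\times p}$ with one sample per row and a parameter $\alpha>0$, SON [8, 11, 14] computes
$$\hat{\mathbf X}=\arg\min_{\mathbf X\in\mathbb R^{n\times p}}\|\mathbf A-\mathbf X\|_F^2+\alpha\sum_{i<j}\|\mathbf X_{i\cdot}-\mathbf X_{j\cdot}\|. \tag{1}$$
Suppose the rows are divided into $K\ge2$ clusters $\mathbf A^1,\dots,\mathbf A^K$. SON *recovers* the clusters if two rows of $\hat{\mathbf X}$ are equal exactly when their samples lie in the same cluster.

Zhu, Xu, Leng and Yan [19] proved recovery for two cubes whose distance exceeds a quantity depending on the cube sizes and the sample counts. Our contribution is the sharp form of this theorem for many clusters.

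**Related Work:** let $n_k$, $D_k$ and $c_k$ be the size, diameter and mean of cluster $k$, and let $\Delta=\min_{k\ne l}\|c_k-c_l\|$. Panahi et al. [13] proved recovery when $\max_kD_k/n_k\le\alpha/2\le\Delta/(2n\sqrt K)$. Sun, Toh and Yuan [17] widened this to
$$\max_k\frac{D_k}{n_k}\le\frac\alpha2<\min_{k\ne l}\frac{\|c_k-c_l\|}{2n-n_k-n_l}. \tag{2}$$
For equal sizes, (2) requires a separation of $2(K-1)$ diameters.

Chiquet et al. [3] characterized the sets that SON fuses, and Jiang et al. [9] applied this to Gaussian mixtures. Dunlap and Mourrat [4] showed that recovery holds exactly when each cluster fuses and the weighted means stay apart. They studied the first condition in depth and evaluated the second for two means. Nguyen and Mamitsuka [12] showed that a fused set lies in a ball whose radius is proportional to its size, and bounded the first fusion time from below. Their balls, combined with a volume count, give the order of magnitude of our threshold. They do not give its constant, because fusion is not determined by the radius alone [4]. We know of no earlier sharp constant for many clusters in dimension $p\ge2$.

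**Notation:** $\|\cdot\|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $B^\circ$ is the open unit ball. A prime denotes an independent copy. Points are *separated* if their pairwise distances are at least 1. We order the clusters so that $n_1\ge\dots\ge n_K$, and put $m_k=n_1+\dots+n_k$ and $\lambda=\alpha/2$.

## 2 Main Result

### 2.1 Preliminaries

**Definition 1.** The *cohesion* of a bounded random vector $Z$ in $\mathbb R^p$ is
$$\Gamma(Z)=\sup_U\frac{\mathbb E\langle U-U',Z-Z'\rangle}{\mathbb E\|U-U'\|}.$$
The supremum is over bounded, nonconstant random vectors $U$ coupled with $Z$ in any way, and $(U',Z')$ is an independent copy of $(U,Z)$. We write $\Gamma(z,v)$ when $Z$ takes values $z_j$ with probabilities proportional to $v_j$. We write $\Gamma(\mathbf A^k)$ when $Z$ is a uniformly chosen row of $\mathbf A^k$.

This is the dual form of the parameter $\lambda_1$ of [4]. It lies between the radius about the mean and the diameter. Let $\kappa_p\in[1,2]$ be the cohesion of the uniform law on $B_1$.

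**Definition 2.** The *weighted size* of the clusters is $w=\max_k\Gamma(\mathbf A^k)/n_k$. Their *critical separation* $\Delta^*$ is the supremum of $\Delta$ over all ways of translating the individual clusters so that no $\alpha$ recovers them.

Let $M(t)$ be the largest size of a separated subset of $[0,t]^p$, and let $\varrho=\lim_{t\to\infty}M(t)/t^p$. The optimal sphere packing density is $\delta_p=\varrho\operatorname{vol}(B_{1/2})$, and it satisfies $2^{-p}\le\delta_p\le1$. From now on, the *volume* of a set means $|Q|=\varrho\operatorname{vol}(Q)$. The ball of volume $k$ has radius
$$r_k=\tfrac12(k/\delta_p)^{1/p},\qquad \tfrac12k^{1/p}\le r_k\le k^{1/p}.$$

**Definition 3.** For $2\le k\le K$, draw $J\in\{1,\dots,k\}$ with $\mathbb P(J=j)=n_j/m_k$. Then draw $Y_k$ uniformly from the shell $r_{J-1}<\|y\|\le r_J$. The *effective sample size* is
$$N=\max_{2\le k\le K}\frac{m_k}{G_k},\qquad G_k=\max\{1,\ \Gamma(Y_k)-2\}.$$

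Since $r_k\le\Gamma(Y_k)\le2r_k$, we have
$$r_k/3\le G_k\le2r_k. \tag{3}$$
Thus $N$ is within absolute constants of $\max_k m_k/k^{1/p}$.

### 2.2 Theoretical Guarantees

**Theorem 1.** *There is a number $N^*$, depending only on $p$ and $n_1,\dots,n_K$, with the following properties for all clusters of these sizes.*

1. *If $w\le\alpha/2<\Delta/N^*$, then SON recovers the clusters. The rows of $\hat{\mathbf X}$ in cluster $k$ equal $x_k$, where $(x_1,\dots,x_K)$ minimizes*
$$\sum_kn_k\|x_k-c_k\|^2+\alpha\sum_{k<l}n_kn_l\|x_k-x_l\|. \tag{4}$$
2. *If $w>0$, then $\Delta^*=N^*w$.*
3. *We have $N^*\le N\le n$ and*
$$\frac{N^*}{N}\ \ge\ \max\left\{\frac16,\quad 1-180\Bigl(\frac{n_1}{N}\Bigr)^{1/(2p)},\quad 1-2\sqrt{\frac{\ln K}{p}}\right\}.$$
4. *$N^*=n$ if and only if $K\le p+1$.*

Parts 1 and 2 reduce the question to an extremal problem, in the spirit of [3, 4]. Part 3 is the main result. It shows that $w\le\alpha/2<\Delta/N$ suffices for recovery, and this window always contains (2). It also shows that $\Delta^*=(1-o(1))Nw$ whenever $(N/n_1)^{1/p}\to\infty$ or $p/\ln K\to\infty$. This holds for all cluster shapes, with no bound on the size ratio $n_1/n_K$.

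For equal sizes the formula simplifies and the error term improves.

**Theorem 2.** *Let $p\ge2$, $n_1=\dots=n_K$ and $D=\max_k\Gamma(\mathbf A^k)>0$. With $C_p=2\delta_p^{1/p}/\kappa_p$,*
$$\frac1{1+60K^{-1/p}}\ \le\ \frac{\Delta^*}{C_pK^{1-1/p}D}\ \le\ 1+12K^{-1/p}.$$

We next specialize to the setting of [19]. There, cluster $k$ is picked arbitrarily from a cube (an axis-parallel box) with edge vector $\mathbf s_k\ne0$.

**Corollary 1.** *Let $d$ be the least distance between two cubes, and let $\bar w=\max_k\|\mathbf s_k\|/n_k$. SON recovers the clusters if $\bar w\le\alpha/2<d/N$. If all $n_k\ge2$, the supremum $d^*$ of $d$, over cube positions and samples for which every $\alpha$ fails, satisfies*
$$N^*\bar w-2\max_k\|\mathbf s_k\|\le d^*\le N^*\bar w.$$
*In particular, for congruent cubes, equal sizes and fixed $p\ge2$, we have $d^*=(C_p+o(1))K^{1-1/p}\|\mathbf s_1\|$ as $K\to\infty$.*

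*Proof.* We have $w\le\bar w$ and $d\le\Delta\le d+2\max_k\|\mathbf s_k\|$. If each cluster occupies exactly two opposite corners of its cube, then $w=\bar w$, by (G1) and (G2) below. Apply Theorems 1 and 2. ∎

For $K=2$ we have $N=n$. The main theorem of [19] follows, because $n/n_1\le1+2n_2(n_1-1)/n_1^2$ when $n_1\ge2$, likewise with the indices exchanged, and a singleton has cohesion zero. Solving (4) gives its formula for $\hat{\mathbf X}$.

## 3 Kernelization

Kernel SON [19] is Problem (1) for the feature vectors, solved in their finite-dimensional span. Theorem 1 therefore gives recovery whenever $\max_kD_k/n_k\le\alpha/2<\Delta/n$, with distances taken in the feature space. By part 4, the denominator $n$ cannot be lowered for general kernels, as the linear kernel on $\mathbb R^{K-1}$ shows.

## 4 Proof

### 4.1 Preliminaries

The numerator in Definition 1 equals both $2\mathbb E\langle U,Z-\mathbb EZ\rangle$ and $2\mathbb E\langle U-\mathbb EU,Z\rangle$. Cohesion is translation invariant and scales linearly. We need four more properties.

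**(G1)** $\Gamma(Z)$ is at most the diameter of the support of $Z$, by Cauchy–Schwarz.

**(G2)** For nonconstant $Z$, taking $U=Z$ gives $\Gamma(Z)\ge\mathbb E\|Z-Z'\|^2/\mathbb E\|Z-Z'\|$. This is at least 1 if the support is separated. Taking $U=e\,\mathbf 1\{\langle e,Z-\mathbb EZ\rangle>t\}$, for unit vectors $e$ and $t>0$, gives $\Gamma(Z)\ge\operatorname{ess\,sup}\|Z-\mathbb EZ\|$.

**(G3)** If $\|Z-W\|\le t$ almost surely, then $\Gamma(Z)\le\Gamma(W)+2t$, again by Cauchy–Schwarz.

**(G4)** If $\tilde Z$ is $Z$ conditioned on an event of probability $1-\eta>0$, then $\Gamma(\tilde Z)\le\Gamma(Z)/(1-\eta)$. To see this, take a centered $\tilde U$ coupled with $\tilde Z$. On the event, give $(U,Z)$ the law of $(\tilde U,\tilde Z)$. Off the event, draw $U$ from the law of $\tilde U$ independently of $Z$. Then $U$ and $\tilde U$ have the same law, and $\mathbb E\langle U,Z\rangle=(1-\eta)\mathbb E\langle\tilde U,\tilde Z\rangle$.

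We also use two classical results. Throughout, $\theta$ is uniform on the unit sphere.

*Urysohn's inequality* [15]. If $C$ is compact and convex and $|C|\ge|B_r|$, then $\mathbb E\max_{y\in C}\langle\theta,y\rangle\ge r$.

*Kantorovich duality* [18, Theorem 5.10]. If $U$ is bounded and $\mathbb P(Z=z_j)=\pi_j$ for $j=1,\dots,k$, where $\sum_j\pi_j=1$, then
$$\max_{\text{couplings}}\mathbb E\langle U,Z\rangle=\inf_{h\in\mathbb R^k}\Bigl\{\sum_j\pi_jh_j+\mathbb E\max_j\bigl(\langle U,z_j\rangle-h_j\bigr)\Bigr\}. \tag{5}$$

### 4.2 Proof of Theorem 1

We prove the theorem with
$$N^*=\max_{2\le k\le K}\ \sup_{z_1,\dots,z_k\text{ separated}}\ \frac{m_k}{\Gamma\bigl(z,(n_1,\dots,n_k)\bigr)}. \tag{6}$$
Step 1 shows that this quantity governs recovery. Step 2 compares separated sets with volume. Step 3 bounds (6) from above, and Steps 4 and 5 bound it from below.

**Step 1: reduction to the means.** The next lemma is a weighted dual form of the fusion criterion of [3, 9, 4]. The monotonicity used in (b) also appears in [12].

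**Lemma 1.** *Given points $z_1,\dots,z_q$, weights $a_j>0$ and $\lambda>0$, let $x$ minimize*
$$\tfrac12\sum_ja_j\|x_j-z_j\|^2+\lambda\sum_{j<l}a_ja_l\|x_j-x_l\|.$$

*(a) If $S$ is a level set of $j\mapsto x_j$, then $\Gamma(z,a\mathbf 1_S)\le\lambda\sum_{j\in S}a_j$.*

*(b) If $0\le v_j\le a_j$ for all $j$, $v\ne0$ and $\Gamma(z,v)\le\lambda\sum_jv_j$, then $x$ is constant on the support of $v$.*

*(c) If $0<v_j\le a_j$ for all $j$, then $\Gamma(z,a)/\sum_ja_j\le\Gamma(z,v)/\sum_jv_j$.*

*Proof.* Optimality gives subgradients $e_{jl}=-e_{lj}$ of the norm at $x_j-x_l$ such that
$$z_j=x_j+\lambda\sum_la_le_{jl}. \tag{7}$$

(a) Let $s=\sum_{j\in S}a_j$, let $L$ have law $a\mathbf 1_S/s$, and let $Z=z_L$. For $j\in S$, neither $x_j$ nor the terms of (7) with $l\notin S$ depend on $j$. Hence $z_j=b+\lambda s\,\mathbb Ee_{jL'}$ for a fixed $b$, and $b=\mathbb EZ$ by antisymmetry. For any $U$,
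$$2\mathbb E\langle U,Z-b\rangle=2\lambda s\,\mathbb E\langle U,e_{LL'}\rangle=\lambda s\,\mathbb E\langle U-U',e_{LL'}\rangle\le\lambda s\,\mathbb E\|U-U'\|.$$

(b) Subgradients are monotone, so $\langle x_j-x_l,e_{jh}-e_{lh}\rangle\ge0$ for all $j,l,h$. By (7),
$$\langle x_j-x_l,z_j-z_l\rangle\ge\|x_j-x_l\|^2+\lambda\sum_hv_h\langle x_j-x_l,e_{jh}-e_{lh}\rangle.$$
Let $s=\sum_jv_j$, let $L,L',H$ be independent with law $v/s$, and put $U=x_L$ and $Z=z_L$. Since $\mathbb Ee_{LH}=0$,
$$\mathbb E\langle x_L-x_{L'},e_{LH}-e_{L'H}\rangle=2\mathbb E\langle x_L,e_{LH}\rangle=\mathbb E\langle x_L-x_H,e_{LH}\rangle=\mathbb E\|U-U'\|.$$
Therefore
$$\mathbb E\langle U-U',Z-Z'\rangle\ge\mathbb E\|U-U'\|^2+\lambda s\,\mathbb E\|U-U'\|.$$
A nonconstant $U$ would give $\Gamma(z,v)>\lambda s$.

(c) For any $\lambda>\Gamma(z,v)/\sum_jv_j$, part (b) makes $x$ constant. Part (a) then gives $\Gamma(z,a)\le\lambda\sum_ja_j$. ∎

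By (c), any separated points $z_1,\dots,z_q$ with $2\le q\le K$ satisfy
$$N^*\ge\frac{\sum_jv_j}{\Gamma(z,v)}\qquad\text{whenever }0<v_j\le n_j\text{ for all }j. \tag{8}$$

*Proof of part 1.* Problem (1) is the problem of Lemma 1 with unit weights. If $\lambda\ge w$, then (b) makes $\hat{\mathbf X}$ constant on each cluster. On such matrices, the objective (1) equals (4) plus a constant.

Suppose the minimizer of (4) has a level set $S$ with at least two elements. The points $c_k/\Delta$, $k\in S$, are separated, and the $j$th of them in index order has weight at most $n_j$. By (a) and (8), $N^*\ge\Delta/\lambda$. Hence the $x_k$ are distinct when $\lambda<\Delta/N^*$.

*Proof of part 2.* Part 1 with $\lambda=w$ gives $\Delta^*\le N^*w$. Conversely, take separated points $z_1,\dots,z_k$ and put $t=wm_k/\Gamma(z,(n_1,\dots,n_k))$. Translate the clusters so that $c_j=tz_j$ for $j\le k$, and move the others far apart, so that $\Delta\ge t$. If $\lambda<w$, recovery would contradict (a). If $\lambda\ge w$, the solution is given by (4), and (b) merges the first $k$ clusters. So $\Delta^*\ge t$, and taking the supremum gives $\Delta^*\ge N^*w$.

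**Step 2: separated sets and volume.** Part (a) below is standard, and (b) is known from the theory of finite packings [1, 2]. Part (c) combines the replacement idea of [5] with the use of Hall's theorem in [10].

**Lemma 2.**

*(a) A bounded Borel set $Q$ contains at least $|Q|$ separated points.*

*(b) A finite separated set $S$ satisfies $\#S\le|S+B^\circ|$.*

*(c) If $Q_1,\dots,Q_q$ are disjoint bounded Borel sets of volume 1, there are separated points $z_1,\dots,z_q$ with $\operatorname{dist}(z_j,Q_j)<1$.*

*Proof.* (a) Repeat a largest separated subset of $[0,t]^p$ with period $t+1$ in each coordinate. A uniformly random translate has on average $M(t)(t+1)^{-p}\operatorname{vol}(Q)$ points in $Q$. Let $t\to\infty$.

(b) After a translation, $S+B^\circ\subset(0,t)^p$ for some $t$. Tile $[0,ht]^p$ by $h^p$ cubes of side $t$ and put a copy of $S$ in each. Applying (a) to the part not covered by the copies of $S+B^\circ$ gives
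$$M(ht)\ge h^p\,\#S+\varrho(ht)^p-h^p|S+B^\circ|.$$
Divide by $h^p$ and let $h\to\infty$.

(c) Let $P$ be a separated subset of $\bigcup_jQ_j$ of maximum cardinality. If $Q$ is a union of $i$ of the sets, then at least $i$ points of $P$ lie at distance less than 1 from $Q$. Otherwise we could delete those points and insert $i$ separated points of $Q$ by (a), enlarging $P$. Hall's marriage theorem now gives distinct $z_j\in P$ as required. ∎

Apply Urysohn's inequality to $\operatorname{conv}(S)+B_1$ and use (b). This shows that every separated set $S$ of $j$ points satisfies
$$\mathbb E\max_{z\in S}\langle\theta,z\rangle\ge r_j-1. \tag{9}$$

**Step 3: the rearrangement inequality.**

**Lemma 3.** *If $z_1,\dots,z_k$ are separated, then $\Gamma(z,(n_1,\dots,n_k))\ge\Gamma(Y_k)-2$.*

*Proof.* Write $Y=Y_k=R\theta$, with $R$ independent of $\theta$. We first show that
$$\Gamma(Y)=\sup_T\frac{2\,\mathbb E[TR]}{\mathbb E\|T\theta-T'\theta'\|}, \tag{10}$$
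where $T\ge0$ ranges over bounded functions of $R$ that are not almost surely zero.

Take any $U$ with positive numerator $2\mathbb E\langle U,Y\rangle$. Replace it by $u(Y)=\mathbb E[U\mid Y]$. Then replace $u(y)$ by the Haar average of $O^{-1}u(Oy)$ over orthogonal matrices $O$. Both operations preserve the numerator, and by Jensen's inequality neither increases the denominator. The resulting function is equivariant, so it has the form $\tau(\|y\|)\,y/\|y\|$. Replacing $\tau$ by $|\tau|$ preserves the law of $\tau(R)\theta$ and does not decrease the numerator. This proves (10).

Now fix such a $T$, and put $U=T\theta$ and $\pi_j=n_j/m_k$. We bound the right side of (5) from below. Given $h$, sort its entries as $h_{(1)}\le\dots\le h_{(k)}$. Apply (9) to the $j$ points with the smallest entries. For every $t\ge0$ and every $j$, this gives
$$\mathbb E_\theta\max_i\bigl(t\langle\theta,z_i\rangle-h_i\bigr)\ge t(r_j-1)-h_{(j)}.$$
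Condition on $R$ and use this with $t=T$ and $j=J$, the index of the shell containing $Y$. Since $r_J\ge R$ and $J$ has law $\pi$,
$$\mathbb E\max_i\bigl(\langle U,z_i\rangle-h_i\bigr)\ge\mathbb E[T(R-1)]-\sum_j\pi_jh_{(j)}\ge\mathbb E[T(R-1)]-\sum_j\pi_jh_j.$$
The last inequality holds because $\pi$ is nonincreasing.

By (5), some coupling has $\mathbb E\langle U,Z\rangle\ge\mathbb E[TR]-\mathbb ET$. Also $\mathbb EU=0$, so $\mathbb E\|U-U'\|\ge\mathbb E\|U\|=\mathbb ET$. Hence
$$\Gamma(Z)\ge\frac{2\mathbb E[TR]-2\mathbb ET}{\mathbb E\|U-U'\|}\ge\frac{2\mathbb E[TR]}{\mathbb E\|U-U'\|}-2.$$
Take the supremum over $T$. ∎

By Lemma 3 and (G2), the denominator in (6) is at least $G_k$. Thus $N^*\le N\le n$.

**Step 4: a matching arrangement for arbitrary sizes.** Let $k$ attain the maximum defining $N$, and put $r=r_k$ and $\varepsilon=r^{-1/2}$, so that $1/\varepsilon=\varepsilon r$. Since $N\le kn_1$, we have $\varepsilon\le\sqrt2\,(n_1/N)^{1/(2p)}$. For the second bound in part 3, it therefore suffices to prove
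$$N^*\ge(1-126\varepsilon)N. \tag{11}$$
We may assume $\varepsilon<1/126$.

*Cones.* Take a maximal subset of the unit sphere with pairwise distances at least $\varepsilon$. By the usual volume bound, it has $\ell\le(3/\varepsilon)^p$ points. Each of its Voronoi regions on the sphere has diameter at most $2\varepsilon$ and contains an open cap of chordal radius $\varepsilon/2$. The same volume bound covers the sphere by at most $(5/\varepsilon)^p$ such caps. So each region has probability $\sigma\ge(\varepsilon/5)^p$. The cones over the regions partition $B_r$.

*Cells.* In each cone, use concentric spheres to cut off cells of volume 1, working inward from radius $r$. Stop as soon as the remaining *core* has volume less than 2. If any cell was cut, the core has volume at least 1.

The part of a cone within radius $\rho$ has volume $\sigma(\rho/r_1)^p$. Each cell therefore has radial thickness at most $r_1\sigma^{-1/p}\le5/\varepsilon$. Its diameter is at most $5/\varepsilon+2\varepsilon r=7\varepsilon r$.

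*Weights.* List all cells as $Q_1,\dots,Q_q$ by nondecreasing inner radius, and note that $q\le k$. We compare each cell with the piece just inside it, much as in the rounding of [16]. That piece is a cell or a core of volume at least 1, and different cells give disjoint pieces. The pieces for $Q_1,\dots,Q_j$ all lie within the inner radius of $Q_j$, so this radius is at least $r_j$. Outside $B_{r_j}$, the density of $Y_k$ with respect to $|\cdot|$ is at most $n_j/m_k$. Hence
$$v_j:=m_k\,\mathbb P(Y_k\in Q_j)\in(0,n_j].$$

*Discarded mass.* The cores have total volume less than $2\ell$, and $r_{2\ell}\le(2\ell)^{1/p}\le6\varepsilon r$. In particular $2\le2\ell<k/2$, so $q\ge2$. Let $\eta$ be the probability that $Y_k$ lies in a core. The density of $Y_k$ is radially nonincreasing, so $\eta\le\mathbb P(Y_k\in B_{r_{2\ell}})$. The choice of $k$ and (3) then give
$$\eta\le\frac{m_{2\ell}}{m_k}\le\frac{G_{2\ell}}{G_k}\le\frac{6r_{2\ell}}{r}\le36\varepsilon.$$

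*Points.* Lemma 2(c) gives separated points $z_j$ such that every point of $Q_j$ is within $1+7\varepsilon r\le8\varepsilon r$ of $z_j$. By (G3), (G4) and (3),
$$\Gamma(z,v)\le\frac{\Gamma(Y_k)}{1-\eta}+16\varepsilon r\le\frac{G_k+18\varepsilon r}{1-\eta}\le\frac{(1+54\varepsilon)G_k}{1-\eta}.$$
Since $\sum_jv_j=(1-\eta)m_k$, inequality (8) gives $N^*\ge N(1-\eta)^2/(1+54\varepsilon)$. This implies (11).

**Step 5: the remaining bounds.** By Lemma 2(a), $B_{r_k}$ contains $k$ separated points. Their cohesion is at most $2r_k\le6G_k$, so $N^*\ge N/6$.

Next suppose $\varepsilon:=2\sqrt{\ln K/p}<1$, and draw $K$ independent uniform vectors from $\{\pm1\}^p$. By Hoeffding's inequality, a given pair has inner product exceeding $\varepsilon p$ in absolute value with probability at most $2K^{-2}$. So for some outcome no pair does. Rescaling gives $K$ separated points of diameter at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\le1/(1-\varepsilon)$. By (G1), $N^*\ge(1-\varepsilon)n\ge(1-\varepsilon)N$. This completes part 3.

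If $K\le p+1$, a regular simplex with unit edges gives $N^*=n$. Suppose $K>p+1$. The terms of (6) with $k<K$ are at most $m_{K-1}<n$. For $k=K$, consider the ratio $\mathbb E\|Z-Z'\|^2/\mathbb E\|Z-Z'\|$ on separated configurations. It is continuous, translation invariant, and tends to infinity with the diameter. It always exceeds 1, because $\mathbb R^p$ contains no $K$ equidistant points. Its infimum therefore exceeds 1, and (G2) gives $N^*<n$. This proves part 4. ∎

### 4.3 Proof of Theorem 2

Here $Y_k$ is uniform on $B_{r_k}$. Put $g_k=\Gamma(Y_k)=\kappa_pr_k\ge k^{1/p}/2$. Then $K/g_K=C_pK^{1-1/p}$, and $\Delta^*/D=N^*/n_1$ by Theorem 1.

**Step 1: upper bound.** Checking $g\le3$ and $g\ge3$ separately shows that $1/\max\{1,g-2\}\le1/g+6/g^2$ for all $g>0$. For $p\ge2$, both $k/g_k$ and $k/g_k^2$ are nondecreasing in $k$. Hence
$$\frac{N^*}{n_1}\le\frac N{n_1}\le\frac K{g_K}+\frac{6K}{g_K^2}\le\frac K{g_K}\bigl(1+12K^{-1/p}\bigr). \tag{12}$$

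**Step 2: lower bound.** We split $B_{r_K}$ into $K$ cells of volume 1 and diameter at most 14, using a spanning tree as in [6].

Put $a=r_1\le1$, and take a maximal set $\{y_i\}\subset B_{r_K-a}$ with pairwise distances at least $2a$. Let $V_i$ be its Voronoi regions in $B_{r_K}$. Each $V_i$ contains an open ball of radius $a$, so $|V_i|\ge1$. Each lies within $3a$ of $y_i$. The open balls of radius $2a$ about the $y_i$ cover the connected set $B_{r_K-a}$. So the graph joining points at distance less than $4a$ is connected.

Root a spanning tree of this graph and process its vertices from the leaves upward. Vertex $i$ holds $V_i$ and the sets passed up by its children. It passes to its parent a subset of $V_i$ whose volume is the fractional part of the volume it holds. It cuts the rest into cells of volume 1. Nothing is left at the root, because the total volume $K$ is an integer. Every cell made at $i$ lies within $7a$ of $y_i$, so its diameter is at most 14.

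Lemma 2(c) gives $K$ separated points, each within 15 of every point of its cell. By (G3), their cohesion with equal weights is at most $g_K+30$. Therefore
$$\frac{N^*}{n_1}\ge\frac K{g_K+30}\ge\frac{K/g_K}{1+60K^{-1/p}}.\qquad∎$$

## 5 Numerical Examples

We evaluate the guarantee for equal sizes; no simulation is involved. We have $\delta_2=\pi/\sqrt{12}$ and, by [7], $\delta_3=\pi/\sqrt{18}$. Property (G2) gives the bounds $\kappa_2\ge45\pi/128$ and $\kappa_3\ge7/6$ of [4]. By (12), a separation of $1.73\sqrt K+18$ diameters suffices in the plane, and $1.56K^{2/3}+14.5K^{1/3}$ diameters suffice in $\mathbb R^3$. The table lists the separation, in diameters, above which recovery is guaranteed.

| $p$ | $K$ | Condition (2) | This paper |
|---|---|---|---|
| 2 | 100 | 198 | 36 |
| 2 | 10,000 | 19,998 | 191 |
| 3 | 1,000 | 1,998 | 301 |
| $\ge K-1$ | any | $2(K-1)$ | $K$ (optimal) |

## 6 Conclusion

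The worst-case separation for SON is the weighted size of the clusters times a factor that depends only on the dimension and the sample counts. We identified this factor asymptotically, for arbitrary counts, through a radial law built from the densest sphere packing.

Two gaps remain. When a few clusters dominate, or when $p$ is comparable to $\log K$, our formula is in general only proved to be within a factor 6. Also, $C_p$ involves $\delta_p$ and $\kappa_p$, for which we have no closed form in general. Any upper bound on $\delta_p$ and lower bound on $\kappa_p$ gives an explicit guarantee.

## References

[1] U. Betke, M. Henk and J. M. Wills. Finite and infinite packings. *J. Reine Angew. Math.* 453, 1994.

[2] K. Bezdek. On the maximum number of touching pairs in a finite packing of translates of a convex body. *J. Combin. Theory Ser. A* 98, 2002.

[3] J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26, 2017.

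[4] A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *JMLR* 25, 2024.

[5] G. Fejes Tóth, G. Kuperberg and W. Kuperberg. Highly saturated packings and reduced coverings. *Monatsh. Math.* 125, 1998.

[6] G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete Comput. Geom.* 57, 2017.

[7] T. Hales. A proof of the Kepler conjecture. *Ann. of Math.* 162, 2005.

[8] T. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.

[9] T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *JMLR* 21, 2020.

[10] M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.* 46, 1992.

[11] F. Lindsten, H. Ohlsson and L. Ljung. Clustering using sum-of-norms regularization. *IEEE Statistical Signal Processing Workshop*, 2011.

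[12] C. H. Nguyen and H. Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

[13] A. Panahi, D. Dubhashi, F. Johansson and C. Bhattacharyya. Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*, 2017.

[14] K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor. Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[16] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 1993.

[17] D. Sun, K.-C. Toh and Y. Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. *JMLR* 22, 2021.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] C. Zhu, H. Xu, C. Leng and S. Yan. Convex optimization procedure for clustering: theoretical revisit. *NIPS*, 2014.
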